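# Enhanced $\mathcal H$-Consistency Bounds from One Supporting Line

Claude

*Autonomous unpublished manuscript*

## Abstract

Mao, Mohri and Zhong showed that an inequality between conditional regrets yields an $\mathcal H$-consistency bound even when it carries factors depending on the predictor and the input. Their main theorem has a convex, a concave and a power form, proved separately using a weighted Jensen inequality, Hölder's inequality and the FKG inequality. How much of this is needed? We obtain all three forms by taking the expectation of one linear inequality, and we invoke none of these results. Two hypotheses must be made explicit, and we show that the statement is false without them. We also give short proofs of the applications to constrained losses, low-noise classification and bipartite ranking, correcting two constants and improving two others.

## 1. Introduction

Learning algorithms usually minimize a surrogate loss, so their analysis requires a comparison between the surrogate and the target. Zhang (2004) and Bartlett et al. (2006) gave such comparisons for the class of all measurable functions. The $\mathcal H$-consistency bounds of Awasthi et al. (2022a,b) extend them to a prescribed hypothesis set $\mathcal H$.

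Mao, Mohri and Zhong (2025), cited below as MMZ, allow the underlying pointwise comparison to contain two non-constant factors $\alpha$ and $\beta$. Their main result consists of their Theorems 1 and 2, together with a variant for power functions. They note that the factors complicate the proofs. Is this complication necessary?

We show that it is not. Once the convex function is replaced by a supporting line, the factors enter linearly, and the theorem follows by taking an expectation. The concave and power forms are substitutions in the same inequality. The device is classical: it is the textbook proof of Jensen's inequality, written in the homogeneous form used for $f$-divergences (Csiszár, 1967). Our contribution is to reduce the framework to this one step.

Section 3 states the main theorem and identifies the two hypotheses missing from its printed form. Section 4 treats three constrained losses with one estimate, and Section 5 recovers the low-noise bounds. Section 6 proves the two ranking bounds with better factors. For the logistic loss, our argument replaces one that rests on a false pointwise inequality. Earlier work is discussed in Appendix A, and complete proofs are in Appendices B–E.

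## 2. Preliminaries

Let $(X,Y)$ be a random pair in $\mathcal X\times\mathcal Y$, let $\mathcal H$ be a hypothesis set, and let $\ell(h,x,y)\ge0$ be a loss. The conditional error, its best-in-class value and the *conditional regret* are
$$
\mathcal C_\ell(h,x)=\mathbb E[\ell(h,x,Y)\mid X=x],\qquad 
\mathcal C^*_\ell(\mathcal H,x)=\inf_{h\in\mathcal H}\mathcal C_\ell(h,x),\qquad 
\Delta\mathcal C_{\ell,\mathcal H}=\mathcal C_\ell-\mathcal C^*_\ell .
$$
Put $\mathcal E_\ell(h)=\mathbb E[\mathcal C_\ell(h,X)]$ and $\mathcal E^*_\ell(\mathcal H)=\inf_{h\in\mathcal H}\mathcal E_\ell(h)$. The *minimizability gap* is $\mathcal M_\ell(\mathcal H)=\mathcal E^*_\ell(\mathcal H)-\mathbb E[\mathcal C^*_\ell(\mathcal H,X)]$. An $\mathcal H$-consistency bound compares, for two losses, the quantities
$$
\mathsf D_\ell(h):=\mathcal E_\ell(h)-\mathcal E^*_\ell(\mathcal H)+\mathcal M_\ell(\mathcal H)=\mathbb E[\Delta\mathcal C_{\ell,\mathcal H}(h,X)].
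$$
We assume throughout that the functions integrated are measurable and that $\mathcal E_\ell(h)<\infty$ for the hypothesis considered.

**Classification.** In the binary case, $\mathcal Y=\{-1,+1\}$, the prediction is the sign of $h(x)$, and $\eta(x)=\mathbb P(Y=1\mid X=x)$. A margin loss is $\ell_\Phi(h,x,y)=\Phi(yh(x))$. With $n$ classes, the prediction maximizes the score $h(x,y)$, and ties go to the largest label. The zero-one loss is denoted by $\ell_{0-1}$.

**Bipartite ranking.** The pairwise loss $\mathsf L_\Phi$ has conditional error
$$
\eta(1-\eta')\,\Phi(h-h')+\eta'(1-\eta)\,\Phi(h'-h),
$$
where unprimed functions are evaluated at $x$ and primed ones at $x'$. Its conditional regret is defined as above. The mean of that regret over two independent inputs is $\mathsf D_{\mathsf L_\Phi}(h)$.

**Association.** Order $\mathbb R^d$ coordinatewise. A random vector $X$ is *associated* if $\operatorname{Cov}(f(X),g(X))\ge0$ for all bounded non-decreasing $f$ and $g$ (Esary et al., 1967).

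## 3. Fundamental tools for $\mathcal H$-consistency bounds

**One inequality.** Our only tool is the following form of the log-sum inequality.

**Lemma 1.** *Let $F\colon\mathbb R_+\to\mathbb R$ be convex, and let $U\ge0$, $W>0$ and $V$ be integrable random variables. Then*
$$
W\,F(U/W)\le V\quad\Longrightarrow\quad \mathbb E[W]\,F\big(\mathbb E[U]/\mathbb E[W]\big)\le\mathbb E[V].
$$

**The main theorem.** Fix a surrogate loss $\ell_1$, a target loss $\ell_2$ and $h\in\mathcal H$. Write
$$
a(x)=\Delta\mathcal C_{\ell_2,\mathcal H}(h,x),\qquad b(x)=\Delta\mathcal C_{\ell_1,\mathcal H}(h,x).
$$

**Theorem 2 (MMZ).** *Let $\alpha=\alpha(h,\cdot)$ and $\beta=\beta(h,\cdot)$ be positive functions on $\mathcal X$ with $\mathbb E[\beta]=1$, and let $\gamma(h)=\sup_x\alpha\beta$.*

*(a) If $\Psi\colon\mathbb R_+\to\mathbb R$ is convex and $\Psi(a/\beta)\le\alpha b$ on $\mathcal X$, then*
$$\Psi\big(\mathsf D_{\ell_2}(h)\big)\le\gamma(h)\,\mathsf D_{\ell_1}(h).$$

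*(b) If $\Gamma\colon\mathbb R_+\to\mathbb R$ is concave and non-decreasing and $a/\beta\le\Gamma(\alpha b)$ on $\mathcal X$, then*
$$\mathsf D_{\ell_2}(h)\le\Gamma\big(\gamma(h)\,\mathsf D_{\ell_1}(h)\big).$$

*(c) If $s\ge1$, $\frac1s+\frac1t=1$ and $a/\beta\le(\alpha b)^{1/s}$ on $\mathcal X$, then*
$$\mathsf D_{\ell_2}(h)\le\|\alpha^{1/s}\beta\|_{L^t}\;\mathsf D_{\ell_1}(h)^{1/s}.$$

*(d) Suppose that $\mathcal X\subseteq\mathbb R^d$, and that one of $b$ and $\alpha\beta$ is non-decreasing and the other non-increasing. If $d=1$, or more generally if $X$ is associated, then (a) and (b) hold with $\gamma(h)=\mathbb E[\alpha\beta]$.*

The proofs are in Appendix B. Each of the hypotheses in (a)–(c) is the hypothesis of Lemma 1, under the substitution in Table 1.

| Form | $F(u)$ | $U$ | $W$ | $V$ |
|---|---|---|---|---|
| Convex | $\Psi(u)$ | $a$ | $\beta$ | $\alpha\beta b$ |
| Concave | $-\Gamma(u)$ | $\alpha\beta b$ | $\beta$ | $-a$ |
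| Power, $s>1$ | $u^s$ | $a$ | $(\alpha^{1/s}\beta)^t$ | $b$ |

*Table 1: The three forms of the main theorem as instances of Lemma 1.*

**The hypotheses.** MMZ assume $\sup_x\alpha<\infty$, which we do not need. In the other direction, their statements omit two conditions that their proofs use.

The first is the monotonicity of $\Gamma$ in (b). It is automatic under their definition of an $\mathcal H$-consistency bound, which has $\Gamma\ge0$, since a non-negative concave function on $\mathbb R_+$ cannot decrease. The second is a condition on the distribution in (d) when $d\ge2$. Neither can be dropped, and association is the weakest condition on $X$ under which (d) holds.

**Proposition 3.** *(i) Part (b) fails for some concave $\Gamma$ that is not monotone. (ii) For every $X$ that is not associated, the conclusion of (d) fails for some losses satisfying its other hypotheses, with $\Psi(u)=\Gamma(u)=u$.*

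## 4. Standard multi-class classification

The constrained loss of Lee et al. (2004) is $\ell(h,x,y)=\sum_{y'\ne y}\Phi(-h(x,y'))$, for scores summing to zero. We assume that $\mathcal H$ is symmetric and complete, so that every zero-sum score vector is attained at every $x$. Let $\Lambda(h)=\inf_x\max_yh(x,y)\ge0$.

**Theorem 4.** *Let $\kappa=1$ if $n=2$ and $\kappa=2$ otherwise. For every $h\in\mathcal H$,*
$$
\mathsf D_{\ell_{0-1}}(h)\le
\begin{cases}
\mathsf D_\ell(h)/(1+\Lambda(h)) & \text{for }\Phi(u)=(1-u)_+,\\[2pt]
\sqrt{\kappa\,\mathsf D_\ell(h)}\,/(1+\Lambda(h)) & \text{for }\Phi(u)=(1-u)_+^2,\\[2pt]
\sqrt{2\kappa\,e^{-\Lambda(h)}\,\mathsf D_\ell(h)} & \text{for }\Phi(u)=e^{-u}.
\end{cases}
$$
*The last two bounds fail if $\kappa$ is replaced by a constant smaller than $2-2/n$.*

MMZ state these bounds with $\kappa=1$ for all $n$, which the last assertion rules out for $n\ge3$. The proof, in Appendix C, uses convexity to eliminate one of the two relevant scores before $\Phi$ is specified.

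## 5. Classification under low-noise conditions

Let $G_h$ be the event that $h$ and a Bayes classifier predict different labels. The Tsybakov noise assumption of MMZ, which includes zero approximation error and $\mathcal M_{\ell_{0-1}}(\mathcal H)=0$, gives
$$
\mathbb P(G_h)\le c\,\mathsf D_{\ell_{0-1}}(h)^{\theta}\tag{1}
$$
for some $c>0$ and $\theta\in[0,1)$.

**Theorem 5.** *In binary or multi-class classification, assume (1) and $\Delta\mathcal C_{\ell_{0-1},\mathcal H}\le(\Delta\mathcal C_{\ell,\mathcal H})^{1/s}$ for some $s\ge1$. Then*
$$
\mathsf D_{\ell_{0-1}}(h)\le\big(c^{\,s-1}\,\mathsf D_\ell(h)\big)^{1/(s-\theta(s-1))}.
$$

This is Lemma 1 on the event $G_h$; see Appendix D. We claim no simplification here, since Mohri and Zhong (2025) already gave an equally short argument using Hölder's inequality.

## 6. Bipartite ranking

In this section $\mathcal H$ is complete, meaning that $\{h(x):h\in\mathcal H\}=\mathbb R$ for every $x$. Both proofs, given in Appendix E, integrate over the pair of inputs before comparing the two losses.

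### 6.1 Exponential loss

**Theorem 6.** *For $\Phi(u)=e^{-u}$ and every $h\in\mathcal H$,*
$$\mathsf D_{\mathsf L_\Phi}(h)\le\mathcal E_{\ell_\Phi}(h)\,\mathsf D_{\ell_\Phi}(h).$$

The factor is half of that in Gao and Zhou (2015) and in MMZ.

### 6.2 Logistic loss

**Theorem 7.** *Let $\pi=\mathbb P(Y=1)$. For $\Phi(u)=\log(1+e^{-u})$ and every $h\in\mathcal H$,*
$$\mathsf D_{\mathsf L_\Phi}(h)\le2\max\{\pi,1-\pi\}\,\mathsf D_{\ell_\Phi}(h).$$

Since $\max\{\pi,1-\pi\}\le\mathbb E[\max\{\eta,1-\eta\}]$, this implies the bound stated by MMZ.

They derive that bound from the claim that the pairwise regret is at most $\max\{\eta',1-\eta'\}\,b+\max\{\eta,1-\eta\}\,b'$, where $b$ is the logistic conditional regret. This claim is false. For $\mathcal H$ the class of all measurable functions, $\eta=\eta'=\frac12$ and $h=-h'=z$, it reads $\frac12\log\cosh z\le\log\cosh(z/2)$, which fails for every $z\ne0$. Our proof uses Lemma 1 instead.

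## 7. Discussion

**What is simpler.** The published proofs treat the three forms in turn. They use Jensen's inequality for a reweighted measure twice, Hölder's inequality three times and the FKG inequality twice. Here there is one linear inequality and one expectation, and the only fact assumed about convex functions is the existence of a supporting line. For part (a) alone the saving is modest, since its published proof is already short. The gain is that (b) and (c) need no arguments of their own and that nothing is imported.

**What cannot be removed.** With $\alpha=\beta=1$ and $b=\Psi(a)\ge0$, part (a) is Jensen's inequality. Any self-contained proof must therefore establish that inequality. Our proof of (a)–(c) consists of its usual proof, with a weight $W$ carried along, and the pointwise bound $\alpha\beta\le\gamma(h)$.

## 8. Conclusion

The convex, concave and power forms of the enhanced $\mathcal H$-consistency theorem are one inequality, and a supporting line proves it. The same inequality gives the low-noise rates and a stronger logistic ranking bound.

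## Appendix A. Related work

Integrating a pointwise regret inequality by convexity goes back to Zhang (2004) and Bartlett et al. (2006). Awasthi et al. (2022a,b) treated the case $\alpha=\beta=1$ of Theorem 2. The general statement is due to MMZ, whose proof is the only earlier one we know. Lemma 1 is the basic inequality behind $f$-divergences (Csiszár, 1967). The two-copy argument in (d) is the usual proof of Chebyshev's integral inequality. The theorem of Fortuin et al. (1971) yields association under a lattice condition on the measure, which MMZ do not assume.

For constrained losses, the idea of perturbing two scores comes from Awasthi et al. (2022b) and MMZ. Error transformations for these losses, without the factor $\Lambda(h)$, are computed by Mao et al. (2023); see also Zhong (2025, Section 4.4). The noise condition originates with Mammen and Tsybakov (1999), and the exponent in Theorem 5 appears for binary excess errors in Bartlett et al. (2006).

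In ranking, Kotłowski et al. (2011) and Agarwal (2014) bound the misranking regret by the regrets of classification surrogates. The factorization of the pairwise exponential loss used below is due to Freund et al. (2003). Equivalences between boosting for classification and for ranking are studied by Rudin and Schapire (2009), Ertekin and Rudin (2011), and Gao and Zhou (2015). Our logistic argument is the standard chain rule for relative entropy, written out through Lemma 1. We know of no earlier statement of Theorem 7.

## Appendix B. Proof of the fundamental tools

### B.1 Proof of Lemma 1

Let $r=\mathbb E[U]/\mathbb E[W]$. If $r>0$, let $\lambda$ be the right derivative of $F$ at $r$. By convexity, $F(r)+\lambda(u-r)\le F(u)$ for all $u\ge0$. Setting $u=U/W$ and multiplying by $W$ gives
$$
W F(r)+\lambda\,(U-rW)\le V.
$$
If $r=0$, then $U=0$ almost surely, and the same inequality holds almost surely with $\lambda=0$. Now take expectations: $U-rW$ has mean zero. ∎

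### B.2 Proof of Theorem 2

Let $A=\mathbb E[a]=\mathsf D_{\ell_2}(h)$ and $B=\mathbb E[b]=\mathsf D_{\ell_1}(h)$. Suppose first that the factor in the bound is finite.

*Parts (a) and (b).* Since $b\ge0$,
$$
\mathbb E[\alpha\beta b]\le\gamma(h)B.\tag{2}
$$
Lemma 1 with the first two rows of Table 1 gives $\Psi(A)\le\mathbb E[\alpha\beta b]$ and $A\le\Gamma(\mathbb E[\alpha\beta b])$ respectively. Now apply (2).

*Part (c).* For $s>1$, let $W=(\alpha^{1/s}\beta)^t$. Since $s/t=s-1$, the hypothesis reads $a^s\le W^{s-1}b$, that is, $W(a/W)^s\le b$. Lemma 1 gives $A^s\le\mathbb E[W]^{s-1}B$, which is the claim. For $s=1$, integrate $a\le\|\alpha\beta\|_{L^\infty}b$.

*Part (d).* Only (2) needs checking. If $X$ is associated, then $\min\{b,k\}$ and $\min\{\alpha\beta,k\}$ have non-positive covariance by definition. Letting $k\to\infty$ gives (2) with $\gamma(h)=\mathbb E[\alpha\beta]$. If $d=1$, every $X$ is associated. Indeed, for an independent copy $X'$ and bounded non-decreasing $f,g$,
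$$
2\operatorname{Cov}(f(X),g(X))=\mathbb E\big[(f(X)-f(X'))(g(X)-g(X'))\big]\ge0.
$$

*Infinite factors.* We read $\infty\cdot0=0$ and $\Gamma(\infty)=\sup\Gamma$. If $B=0$, then $b=0$ almost surely, so (2) still holds, and $a=0$ almost surely in (c). If $B>0$, then (a) and (c) are vacuous, and (b) follows by integrating $a\le\beta\sup\Gamma$. ∎

### B.3 Proof of Proposition 3

Any bounded $a,b\ge0$ occur as conditional regrets. To see this, take $\mathcal H=\{h_0,h\}$, let both losses vanish at $h_0$, and set $\ell_2(h,x,y)=a(x)$ and $\ell_1(h,x,y)=b(x)$. In both examples $\beta=1$, and the hypothesis at $h_0$ reads $0\le0$.

(i) Take two equally likely points, $\Gamma(u)=u(2-u)$, $b=(1,1)$, $\alpha=(1,2)$ and $a=\Gamma(\alpha b)=(1,0)$. Then $\mathbb E[a]=\frac12$, whereas $\Gamma(\gamma(h)\mathbb E[b])=\Gamma(2)=0$.

(ii) Choose bounded non-decreasing $f,g$ with negative covariance. After adding constants, we may assume $f\ge0$ and $g\le-1$. Set $b=f$, $\alpha=-g$ and $a=\alpha b$. Then $\mathbb E[a]>\mathbb E[\alpha]\,\mathbb E[b]$.

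For example, if $X$ is uniform on $\{(1,0),(0,1)\}$, $b=x_1$ and $\alpha=2-x_2$, the two sides are $1$ and $\frac34$. ∎

## Appendix C. Proof of the multi-class bounds (Theorem 4)

Fix $x$, and let $a$ and $b$ be the zero-one and surrogate conditional regrets. With $q_y=1-\mathbb P(Y=y\mid X=x)$ and $\varphi(z)=\Phi(-z)$, the surrogate conditional error is $\sum_yq_y\varphi(h(x,y))$.

Let $i$ be the predicted label and $j$ a most probable label, so that $a=q_i-q_j$. We may assume $a>0$. Then $\sigma=q_i+q_j$ satisfies $a\le\sigma\le\kappa$. Put $u=h(x,i)\ge\Lambda(h)$.

Move an amount $\tau\ge0$ from score $i$ to score $j$. Since $h(x,j)\le u$ and $\varphi$ is convex, the value of $\varphi$ at score $j$ rises by at most $\varphi(u+\tau)-\varphi(u)$. Hence
$$
b\ge q_i\,[\varphi(u)-\varphi(u-\tau)]-q_j\,[\varphi(u+\tau)-\varphi(u)].
$$

- For the hinge loss, $\tau=1+u$ gives $b\ge(1+u)a$.
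- For the squared hinge loss, $\tau=(1+u)a/\sigma$ gives $b\ge2(1+u)a\tau-\sigma\tau^2=(1+u)^2a^2/\sigma$.
- For the exponential loss, $e^\tau=\sqrt{q_i/q_j}$ gives $b\ge e^u(\sqrt{q_i}-\sqrt{q_j})^2\ge e^ua^2/(2\sigma)$. If $q_j=0$, let $\tau\to\infty$.

Use $u\ge\Lambda(h)$ and $\sigma\le\kappa$, and apply Theorem 2(a) with $\beta=1$ and $\alpha$ constant.

For the last assertion, take a single input and let all scores of $h$ be zero, so that $\Lambda(h)=0$ and label $n$ is predicted. Give labels $1$ and $n$ the probabilities $\frac1n+\frac\delta2$ and $\frac1n-\frac\delta2$, and every other label probability $\frac1n$. Then $a=\delta$. With $q=1-\frac1n$, both surrogate conditional errors equal $nq$.

For any zero-sum vector $z$, the arithmetic-geometric mean and Cauchy–Schwarz inequalities give
$$
\sum_yq_ye^{z_y}\ge n\Big(\prod_yq_y\Big)^{1/n}=nq-\frac{\delta^2}{4q}+O(\delta^4),
$$
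$$
\sum_yq_y(1+z_y)_+^2\ge\frac{n^2}{\sum_y1/q_y}=nq-\frac{\delta^2}{2q}+O(\delta^4).
$$
Thus $b\le\delta^2/(4q)+O(\delta^4)$ and $b\le\delta^2/(2q)+O(\delta^4)$ respectively. Letting $\delta\to0$ forces $\kappa\ge2q$ in both bounds. ∎

## Appendix D. Proof of the low-noise bound (Theorem 5)

Let $a$ and $b$ be the zero-one and surrogate conditional regrets, with means $A$ and $B$. We may assume $A>0$. Since $a$ vanishes outside $G_h$, we have $p=\mathbb P(G_h)>0$.

Apply Lemma 1 conditionally on $G_h$, with $F(u)=u^s$, $U=a$, $W=1$ and $V=b$. This gives $(A/p)^s\le B/p$. By (1), $A^s\le p^{s-1}B\le(cA^\theta)^{s-1}B$. Dividing by $A^{\theta(s-1)}$ finishes the proof. ∎

## Appendix E. Proof of the bipartite ranking bounds

In both proofs we bound the best-in-class pairwise conditional error from below by the infimum over all real values of $h-h'$.

### E.1 Proof of Theorem 6

Let $f=\eta e^{-h}$, $g=(1-\eta)e^{h}$ and $m=2\,\mathbb E\big[\sqrt{\eta(1-\eta)}\big]$. Then $E:=\mathcal E_{\ell_\Phi}(h)=\mathbb E[f]+\mathbb E[g]$, and completeness gives $\mathsf D_{\ell_\Phi}(h)=E-m$.

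The pairwise conditional error is $fg'+f'g$, and its infimum is at least $2\sqrt{\eta(1-\eta)\eta'(1-\eta')}$. By independence,
$$
\mathsf D_{\mathsf L_\Phi}(h)\le2\,\mathbb E[f]\,\mathbb E[g]-\tfrac12m^2\le\tfrac12(E^2-m^2)\le E\,(E-m).\qquad∎
$$

### E.2 Proof of Theorem 7

If $\pi\in\{0,1\}$, the pairwise loss vanishes almost surely, so assume $0<\pi<1$. Let $k(u,w)=u\log(u/w)$, with $k(0,w)=0$. We use three facts:
$$
k(u,w)\ge u-w,\qquad k(uv,wz)=v\,k(u,w)+u\,k(v,z),\qquad k(\mathbb E U,\mathbb E W)\le\mathbb E[k(U,W)].\tag{3}
$$
The first two are elementary, and the third is Lemma 1 with $F(u)=u\log u$.

Put $q=1/(1+e^{-h})$ and $\rho=\mathbb E[q]$. By completeness, the logistic conditional regret is $k(\eta,q)+k(1-\eta,1-q)$. Both terms are at least $-1$, so both are integrable. Define
$$
J_+=\mathbb E[k(\eta,q)]-k(\pi,\rho),\qquad J_-=\mathbb E[k(1-\eta,1-q)]-k(1-\pi,1-\rho).
$$
The third fact in (3) gives $J_\pm\ge0$. The first gives $k(\pi,\rho)+k(1-\pi,1-\rho)\ge0$, so $J_++J_-\le\mathsf D_{\ell_\Phi}(h)$.

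Next let $P=\eta(1-\eta')$, $P'=\eta'(1-\eta)$, $Q=q(1-q')$ and $Q'=q'(1-q)$. The pairwise conditional error is $-P\log r-P'\log(1-r)$ at $r=Q/(Q+Q')$. As a function of $r\in[0,1]$, this is smallest at $r=P/(P+P')$, or is identically zero if $P+P'=0$. The pairwise regret is therefore at most
$$
k(P,Q)+k(P',Q')-k(P+P',Q+Q').
$$
This expression is non-negative, its first two terms are integrable by the second fact in (3), and $k(P+P',Q+Q')\ge-1$. Hence the last term is integrable too.

By independence and (3),
$$
\mathbb E[k(P,Q)]=\mathbb E[k(P',Q')]=(1-\pi)\,\mathbb E[k(\eta,q)]+\pi\,\mathbb E[k(1-\eta,1-q)],
$$
$$
\mathbb E[k(P+P',Q+Q')]\ge k\big(2\pi(1-\pi),\,2\rho(1-\rho)\big)=2(1-\pi)\,k(\pi,\rho)+2\pi\,k(1-\pi,1-\rho).
$$
Subtracting gives
$$
\mathsf D_{\mathsf L_\Phi}(h)\le2(1-\pi)J_++2\pi J_-\le2\max\{\pi,1-\pi\}\,\mathsf D_{\ell_\Phi}(h).\qquad∎
$$
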